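\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathrm F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Bias--Variance Frontier in Matrix and Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
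A matrix or tensor $X$ within Frobenius distance $\xi$ of rank $r$ is observed in Gaussian noise of level $\kappa$. Existing bias--variance tradeoffs for this problem control the \emph{sum} of squared bias and variance. We determine how small the variance of \emph{any} estimator can be when its squared bias is at most $B$.

For $m\times n$ matrices the answer is asymptotically exact. There is a critical level
\[
B_*=\xi^2+\kappa^2r\sqrt{mn},
\]
below which every estimator keeps a fixed fraction of the variance $\kappa^2mn$ of the raw data. The fraction is the value of an extremal problem in the Hardy space, and polynomial-time estimators approach it. For tensors of order $d\ge3$ and side length $p$, the critical level is of order $\xi^2+\kappa^2(pr+\sqrt{pr^{d+1}})$, and a squared bias of smaller order allows asymptotically no variance reduction. At rank one we find the exact tensor frontier, which is a parabola. Finally, under the tensor PCA conjecture, the critical level for polynomial-time estimators is $\xi^2+\kappa^2rp^{d/2+o(1)}$. No spectral gap or signal strength is assumed anywhere.
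\end{abstract}

\section{Introduction}

Rank reduction has long been explained as a way of accepting some bias in return for less variance \citep{st87}. \citet{k25} recently gave this explanation a form that does not require an exactly low-rank signal. For a matrix within distance $\xi$ of rank $r$, they bound the squared error of the truncated SVD by a constant times
\begin{equation}\label{eq:known}
\xi^2+\kappa^2r(m+n).
\end{equation}
They prove an analogue for third-order tensors under a spectral gap condition, and give matching minimax lower bounds. They interpret the two terms as the squared bias and the variance of an optimal tradeoff.

A minimax bound constrains only the total error. It does not say whether bias is unavoidable, how much of it is needed, or how much variance it costs to reduce it. These questions matter whenever estimates are averaged across studies or machines, because averaging removes variance and leaves bias. They are answered by the \emph{bias--variance frontier} of a signal class $\Theta$,
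\begin{equation}\label{eq:frontier}
\cV(B;\Theta)=\inf_f\Big\{\sup_{X\in\Theta}\Var_X(f):\ \sup_{X\in\Theta}\Bias_X^2(f)\le B\Big\},
\end{equation}
where $f$ ranges over all estimators, $\Bias^2_X(f)=\|\E_Xf-X\|_\F^2$ and $\Var_X(f)=\E_X\|f-\E_Xf\|_\F^2$.

\citet{low95} studied such frontiers for linear functionals. \citet{ds23} developed general lower bounds and applied them to nonparametric and sparse models. For low-rank models, the literature describes the total risk \citep{dg14,zx18}, the spectral phase transition \citep{bbp05,bn12}, and computational limits on the total risk \citep{zx18,lw23}. We know of no earlier determination of \eqref{eq:frontier} for these models, even up to constants. This paper proves the following.

\begin{itemize}[leftmargin=*]
\item \textbf{The exact matrix frontier.} We compute the limit of $\cV/(\kappa^2mn)$ for approximately low-rank matrices of any aspect ratio (Theorem~\ref{thm:matrix} and Corollary~\ref{cor:closed}).
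\item \textbf{The critical bias for tensors.} For every order and rank we locate, up to constants, the bias at which the variance falls from that of the raw data to the minimax rate (Theorem~\ref{thm:tensor}). At rank one we find the entire curve (Theorem~\ref{thm:rankone}).
\item \textbf{The cost of polynomial time.} Under the usual rank-one hardness conjecture, we find the critical bias of efficient estimators at every rank, up to a factor $p^{o(1)}$ (Theorem~\ref{thm:comp}).
\item \textbf{Methods.} The exact lower bounds remove one rank-one component at a time and insert a control variate in the $\chi^2$ change-of-measure inequality. For matrices, the same Hermite polynomials serve as control variates and as optimal estimators.
\end{itemize}

\subsection{Notation}

\textbf{Matrices and tensors}: We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_\F$ for the Frobenius inner product and norm, $\|\cdot\|$ for the operator norm, and $\sigma_i(\cdot)$ for the singular values in decreasing order. For an orthogonal projection $P$, put $P^\perp=I-P$. The mode-$k$ product is $\times_k$. The number of entries of the signal is $N$.

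\medskip\noindent
\textbf{Random variables}: Throughout, $Y=X+\kappa Z$, where $Z$ has independent $\mathcal N(0,1)$ entries and $\kappa$ is known. Estimators may be randomized. Given positive weights $\delta_j$ with sum one, adding auxiliary Gaussian noise turns $Y$ into independent observations $Y_j=X+\kappa\delta_j^{-1/2}Z_j$. We call this \emph{splitting} $Y$. Since $Y$ is unbiased, $\cV\le\kappa^2N$ always.

\medskip\noindent
\textbf{Constants}: In the main statements, $C$ depends only on the order $d$. Inside an asymptotic proof, $c$ and $C$ may also depend on quantities held fixed in that proof.

\section{The bias--variance frontier in matrix estimation}\label{sec:matrix}

Let $m\le n$, and let $\mathcal M_r^\xi$ be the set of $m\times n$ matrices within Frobenius distance $\xi$ of a matrix of rank at most $r$, where $1\le r\le m$. This is the class of \citet{k25}. We consider sequences with
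\begin{equation}\label{eq:regime}
r=o(m),\qquad \xi^2=o(\kappa^2mn),
\end{equation}
which says exactly that \eqref{eq:known} is negligible compared with the risk of $Y$. Put $B_*=\xi^2+\kappa^2r\sqrt{mn}$.

Let $\cH$ be the Hardy space of odd real power series $g(t)=\sum_{j\ge0}a_jt^{2j+1}$ with $\|g\|_\cH^2=\sum_ja_j^2<\infty$. For $\alpha\in[0,1]$ and $b\ge0$, define
\begin{align*}
J_\alpha(g)&=(1-\alpha)\sup_{0<t<1}\{g(t)-t\}^2+\alpha\sup_{0<t<1}\{g(t)/t-1\}^2,\\
v_\alpha(b)&=\min\{\|g\|_\cH^2:\ J_\alpha(g)\le b\}.
\end{align*}
The constraint set is closed and convex, so the minimum is attained. The function $v_\alpha$ is convex, equals $1$ at $b=0$, and vanishes exactly when $b\ge J_\alpha(0)=1$.

\begin{theorem}[Exact frontier]\label{thm:matrix}
Assume \eqref{eq:regime} and $r\to\infty$. If $\xi^2/B_*\to\alpha$ and $B/B_*\to b<\infty$, then
\[
\frac{\cV(B;\mathcal M_r^\xi)}{\kappa^2mn}\longrightarrow v_\alpha(b).
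\]
For every fixed $\varepsilon>0$, a polynomial-time estimator attains this limit to within $\varepsilon$.
\end{theorem}

For exactly low-rank signals, almost all of the curve is explicit, and that part holds at bounded rank too.

\begin{corollary}[Closed form]\label{cor:closed}
Let $\xi=0$ and $r=o(m)$, with $r$ bounded or not. Let $\theta_0\approx0.544$ solve $\theta^3+\theta^2+\theta=1$. For $\theta_0\le\theta<1$,
\[
\frac{B}{\kappa^2r\sqrt{mn}}\to\frac{4\theta^{10}}{(1+\theta^4)^2}
\qquad\text{implies}\qquad
\frac{\cV(B;\mathcal M_r^0)}{\kappa^2mn}\to\frac{(1-\theta^4)^3}{(1+\theta^4)^2}.
\]
This covers every $b\in[0.0077,1)$. In particular, $v_0(b)\sim\frac2{27}(1-b)^3$ as $b\uparrow1$.
\end{corollary}

A constant multiple of $B_*$ is enough to bring the variance down to the minimax rate.

\begin{proposition}\label{prop:above}
For all $m,n,r,\xi$ and all finite $B\ge CB_*$, we have $\kappa^2rn\le\cV(B;\mathcal M_r^\xi)\le C(\kappa^2rn+\xi^2)$.
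\end{proposition}

\noindent\textbf{The unavoidable bias.}
Under the conditions of Theorem~\ref{thm:matrix}, every estimator with variance $o(\kappa^2mn)$ has worst-case squared bias at least $(1-o(1))B_*$, and both coefficients in $B_*$ are sharp. Thus part of the second term of \eqref{eq:known} is necessarily bias. For square matrices that part is half of $\kappa^2r(m+n)$.

\medskip\noindent\textbf{The tradeoff is abrupt.}
For $\xi=0$, the least variance has order $\kappa^2mn$ when $B\le0.99B_*$ and order $\kappa^2rn$ when $B\ge CB_*$. The whole exchange of bias for variance takes place within a constant factor of $B_*$.

\medskip\noindent\textbf{The optimal estimator.}
Take $\kappa=1$ and put $\omega=(mn)^{1/4}$, the location of the spectral phase transition. For an odd polynomial $G(t)=\sum_ja_jt^{2j+1}$ and a matrix with SVD $X=\sum_i\sigma_iu_iv_i^\top$, let
\[
G[X]=\omega\sum_iG(\sigma_i/\omega)u_iv_i^\top=\sum_ja_j\omega^{-2j}X(X^\top X)^j .
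\]
Let $\widehat G(Y)$ be obtained from $G[Y]$ by replacing each power $Y_{ij}^k$ in each monomial by the Hermite polynomial $\mathrm{He}_k(Y_{ij})$. It is unbiased for $G[X]$. Lemma~\ref{lem:hermite} shows that its variance is close to $mn\|G\|_\cH^2$, which is why the Hardy space appears. Algorithm~\ref{alg} applies $\widehat G$ after setting aside the strongest directions.

\begin{algorithm}[H]
\caption{Hermite shrinkage ($\kappa=1$)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $Y$, rank $r$, weight $\delta\in(0,1)$, odd polynomial $G$.
\State Split $Y$ into $Y_1,Y_2$ with weights $\delta,1-\delta$. Put $s=(1-\delta)^{-1/2}$.
\State Let $P$ project onto the leading $2r$ left singular vectors of $Y_1$.
\State Draw an independent standard Gaussian matrix $W$.
\State \textbf{Output:} $PY_2+s\,\widehat G(s^{-1}P^\perp Y_2+PW)$.
\end{algorithmic}
\end{algorithm}

The nonlinear terms matter. With $\xi=0$ and $b=1/4$, mixing $Y$ with an estimator of negligible variance and squared bias $B_*$ gives variance $0.25\kappa^2mn$. The optimum is about $0.083\kappa^2mn$.

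\medskip\noindent\textbf{Proof techniques.}
Unbiased estimation of polynomial approximations by Hermite polynomials is classical in functional estimation; see \citet{cl11}. The polynomials $\widehat G$ are close to the self-avoiding walk statistics of \citet{hs17}. Our lower bound refines the $\chi^2$ inequality used by \citet{ds23}. It rests on an approximation of the posterior mean below the spectral threshold, in the spirit of the overlap estimates of \citet{ekj20}.

\section{The bias--variance frontier in tensor estimation}\label{sec:tensor}

Fix $d\ge3$ and let $N=p^d$. For $1\le r\le p$, let $\mathcal T_r^\xi\subset(\R^p)^{\otimes d}$ be the set of tensors within distance $\xi$ of a tensor of Tucker rank at most $(r,\dots,r)$. Limits are taken as $p\to\infty$, and $r$ and $\xi$ may depend on $p$ arbitrarily.

\begin{theorem}[Critical bias]\label{thm:tensor}
Let $B_*^{(d)}=\xi^2+\kappa^2\big(pr+\sqrt{pr^{d+1}}\big)$.
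\begin{enumerate}[label=(\roman*)]
\item If $B=o(B_*^{(d)})$, then $\cV(B;\mathcal T_r^\xi)=(1-o(1))\kappa^2p^d$.
\item If $CB_*^{(d)}\le B<\infty$, then $\frac12\kappa^2(pr+r^d)\le\cV(B;\mathcal T_r^\xi)\le C\{\kappa^2(pr+r^d)+\xi^2\}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{A new scale.}
The term $\sqrt{pr^{d+1}}$ is the geometric mean of the sizes $pr$ of a factor and $r^d$ of the core. It is not visible in the minimax risk. It decides when bias can be avoided.

\begin{corollary}[Rate-optimal estimation with negligible bias]\label{cor:negligible}
Let $\xi=0$.
\begin{enumerate}[label=(\roman*)]
\item For matrices with $r=o(m)$, some estimator has worst-case variance $O(\kappa^2rn)$ and squared bias $o(\kappa^2rn)$ if and only if $n/m\to\infty$.
\item For tensors, some estimator has worst-case variance $O(\kappa^2(pr+r^d))$ and squared bias $o(\kappa^2(pr+r^d))$ if and only if $r^{d-1}/p\to\infty$.
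\end{enumerate}
\end{corollary}

At rank one we obtain the exact curve. Let $x=u_1\otimes\dots\otimes u_d$ have independent uniform unit factors, and put
\[
q_p(\beta)=\E\big\|\E[x\mid\sqrt{\beta p}\,x+Z]\big\|_\F^2 .
\]
The replica formula \citep{bmm17,cmx22} yields a weak recovery threshold $\beta_d\in(0,\infty)$:
\begin{equation}\label{eq:beta}
q_p(\beta)\to0\quad\text{for }\beta<\beta_d,\qquad \liminf_pq_p(\beta)>0\quad\text{for }\beta>\beta_d .
\end{equation}
Its value is $\beta_d=d\min_{0<q<1}\{-q-\log(1-q)\}/q^d$, so $\beta_3\approx4.37$. We use only \eqref{eq:beta}, and only for the next theorem.

\begin{theorem}[Exact frontier at rank one]\label{thm:rankone}
If $B/(\kappa^2\beta_dp)\to b<\infty$, then
\[
\frac{\cV(B;\mathcal T_1^0)}{\kappa^2p^d}\longrightarrow(1-\sqrt b)_+^2 .
\]
If $b>1$, then $\cV(B;\mathcal T_1^0)$ is of order $\kappa^2p$.
\end{theorem}

\noindent\textbf{Tensors differ from matrices.}
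Here the frontier is attained by mixing $Y$ with one estimator of variance $O(\kappa^2p)$. Nonlinear processing of an undetectable signal, which is essential in Corollary~\ref{cor:closed}, gains nothing.

\medskip
The estimators behind Theorems~\ref{thm:tensor} and~\ref{thm:rankone} are not efficient. To treat efficient ones we use the standard hardness conjecture for the model of \citet{rm14}; for evidence, see \citet{bb20} and \citet{kwb22}. Algorithms may use real arithmetic and Gaussian random numbers.

\begin{conjecture}[Tensor PCA]\label{conj}
For every $\varepsilon>0$ and every randomized polynomial-time test between $Z$ and $p^{d/4-\varepsilon}x+Z$, the sum of the two error probabilities has positive limit inferior.
\end{conjecture}

\begin{theorem}[Critical bias in polynomial time]\label{thm:comp}
The following hold in the worst case over $\mathcal T_r^\xi$.
\begin{enumerate}[label=(\roman*)]
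\item A polynomial-time estimator has squared bias at most $C(\xi^2+\kappa^2rp^{d/2})$ and variance at most $C\{\xi^2+\kappa^2(rp^{d/2}+r^d)\}$.
\item Assume Conjecture~\ref{conj}, let $r=r(p)$ be computable in polynomial time, and fix $\varepsilon>0$. Every polynomial-time estimator with squared bias at most $\kappa^2rp^{d/2-\varepsilon}+o(\xi^2)$ has variance at least $(1-o(1))\kappa^2p^d$.
\end{enumerate}
\end{theorem}

\noindent\textbf{A gap that the risk does not show.}
Take $d=3$, $\xi=0$ and $p^{3/4}\le r\le p^{0.99}$. By part (i), the minimax risk $\kappa^2r^3$ is attained up to a constant in polynomial time. Yet the critical bias is $\kappa^2r^2\sqrt p$ without computational limits and $\kappa^2rp^{3/2+o(1)}$ with them.

\medskip\noindent\textbf{Proof techniques.}
Part (i) is a routine spectral bound, included for comparison; related estimators are analyzed by \citet{zx18} and \citet{lw23}. The latter paper also gives a conditional lower bound $p^{d/2-\varepsilon}$ on the total risk. For part (ii) we adapt an idea of \citet{nr25} for planted clique, which is to cancel the low-degree part of a statistic and then apply a noise operator. Theorem~\ref{thm:rankone} uses a conditional second moment, a method applied to spiked tensors by \citet{pwb20}.

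\section{Discussion}

In low-rank estimation, the least bias compatible with substantial denoising is the largest energy that a signal in the class can hide in the noise. To follow a hidden signal on average, an estimator must respond in all $N$ directions, and so it pays a variance of order $N$. For matrices, the hidden energy is set by the spectral threshold. For tensors it is set by the statistical or the computational threshold, according to which estimators are allowed.

\medskip\noindent\textbf{Future work.}
\emph{(i) Tensor constants.} We determine the exact tensor curve only for $r=1$ and $\xi=0$. Inequality \eqref{eq:parabola} below gives a parabolic lower bound with critical level $\kappa^2\beta_dpr$ at every rank, but we have not proved a matching upper bound for $r>1$. \emph{(ii) Other regimes.} We do not treat matrices of rank proportional to $m$, tensors with unequal sides or ranks, or non-Gaussian noise.

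\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

By scaling, take $\kappa=1$. Averaging an estimator over its internal randomness preserves its bias and does not increase its variance. In the unconditional lower bounds we may therefore take estimators to be deterministic.

Suppose $f$ has squared bias at most $B$ and variance at most $V$ on $\Theta$. For any prior on $\Theta$ with $\E\|X\|_\F^2=\cE$,
\begin{equation}\label{eq:basic}
\E\|f(Y)\|_\F^2\le V+(\sqrt\cE+\sqrt B)^2,\qquad \E\ip{f(Y)}{X}\ge\cE-\sqrt{B\cE}.
\end{equation}
For an estimator built by splitting, put $\Delta=\E[f\mid Y_1]-X$. Then
\begin{equation}\label{eq:cond}
\Bias^2_X(f)\le\E\|\Delta\|_\F^2,\qquad\Var_X(f)\le\E\Var(f\mid Y_1)+\E\|\Delta\|_\F^2 .
\end{equation}

\section{Proofs in Section~\ref{sec:matrix}}

\begin{lemma}\label{lem:hermite}
Let $G$ be an odd real polynomial. For every $X\in\R^{m\times n}$, we have $\E\widehat G(X+Z)=G[X]$ and
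\[
\bigg|\sqrt{\frac{\Var\widehat G(X+Z)}{mn}}-\|G\|_\cH\bigg|\le C_G\Big(1+\frac{\|X\|}\omega\Big)^{\deg G}\sqrt{\frac{1+\|X\|_\F^2/\omega^2}{m}} .
\]
\end{lemma}

\begin{proof}
First let $G(t)=t^\ell$. Expand $\omega^{1-\ell}(X+Z)(X+Z)^\top\cdots(X+Z)$ according to the set $S\subseteq\{1,\dots,\ell\}$ of positions occupied by $Z$. Since $\mathrm{He}_k(x+z)=\sum_j\binom kjx^{k-j}\mathrm{He}_j(z)$, we get $\widehat G(X+Z)=\sum_SH_S$, where $H_S$ is the Wick-ordered term for $S$. It lies in the Gaussian chaos of order $|S|$, and $H_\emptyset=G[X]$. This proves unbiasedness.

Let $T_S$ be the coefficient array of that term, viewed as a multilinear function of its $|S|$ noise factors. Wick's formula gives
\[
\E\|H_S\|_\F^2=\sum_\pi\ip{T_S}{T_S\circ\pi}\le|S|!\,\|T_S\|_\F^2,
\]
where $\pi$ permutes the noise factors. These factors cut the product into $|S|+1$ blocks. Each block $A$ is an alternating product of $X$ and $X^\top$, or an identity matrix, and
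\[
\|T_S\|_\F^2=\omega^{2-2\ell}\prod_A\|A\|_\F^2 .
\]

If $|S|=\ell$, the blocks are $\ell+1$ identities of alternating sizes $m$ and $n$, so $\|T_S\|_\F^2=mn$. Moreover, $\ip{T_S}{T_S\circ\pi}/(mn)$ is the fraction of length-$\ell$ walks from a row to a column of the complete bipartite graph whose edges, permuted by $\pi$, form a walk with the same ends. For $\pi\ne\mathrm{id}$ such a walk must repeat a vertex. Hence $\E\|H_S\|_\F^2=mn\{1+O(1/m)\}$.

Now let $|S|<\ell$. Put $a=\|X\|/\omega$ and $\varrho=\|X\|_\F^2/(m\omega^2)\le a^2$. A block with $j\ge1$ factors has $\|A\|_\F^2\le\|X\|^{2j-2}\|X\|_\F^2$. It takes the place of $j+1$ consecutive identity blocks, whose sizes have product at least $m\omega^{2j}$. The ratio is at most $a^{2j-2}\varrho\le a^{2j}$. There is at least one such block, so $\|T_S\|_\F^2\le mn(1+a)^{2\ell}\varrho$.

For general $G$, the top-order terms of different monomials are orthogonal. The triangle inequality in $L^2$ completes the proof.
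\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
For $b=0$ the upper bound is attained by $Y$, so assume $b>0$ in the upper bounds.

\medskip\noindent\textbf{Step 1} (the case $\alpha=1$).
A feasible $g$ has $g'(0)\ge1-\sqrt b$, and $(1-\sqrt b)_+t$ is feasible. So $v_1(b)=(1-\sqrt b)_+^2$, and Lemma~\ref{lem:ball} gives the lower bound.

For the upper bound, split with weights $\delta,1-\delta$ and compute $P$ from $Y_1$ as in Lemma~\ref{lem:gapfree}, with $k$ large and fixed. Take $f=PY_2+aP^\perp Y_2$, where $a\in[0,1]$ and $(1-a)^2<b$. By \eqref{eq:cond}, the squared bias is at most $(1-a)^2(1+3/k+o(1))B_*\le B$. The variance is at most $a^2mn/(1-\delta)+o(mn)$. Let $\delta\downarrow0$ and $a\downarrow(1-\sqrt b)_+$.

From now on $\alpha<1$, so $B_*=O(r\omega^2)=o(m\omega^2)$.

\medskip\noindent\textbf{Step 2} (choice of the polynomial).
Being convex, $v_\alpha$ is continuous on $(0,\infty)$. Choose $g$ with $J_\alpha(g)<b$ and $\|g\|_\cH^2<v_\alpha(b)+\varepsilon$. Replacing $g(t)$ by $g(\rho t)/\rho$, with $\rho<1$ near $1$, preserves both inequalities. So we may assume $g$ is analytic near the closed unit disc. Fix $\delta$ so small that both inequalities still hold when their left sides are multiplied by $s^2=(1-\delta)^{-1}$.

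In Algorithm~\ref{alg}, put $X'=P^\perp X$ and $T=\|X'\|/(s\omega)$. By Lemma~\ref{lem:gapfree}, there is a constant $A>1$ such that, uniformly over $\mathcal M_r^\xi$,
\begin{equation}\label{eq:tail}
\PP(T^2>tA^2)\le Ce^{-tm}\qquad(t\ge1).
\end{equation}
Extend $g$ from the closed disc to its union with $[-A,A]$ by setting $g(\pm t)=\pm\{t+g(1)-1\}$ for $1\le t\le A$. This set is compact with connected complement, and $g$ is continuous on it and analytic in its interior. By Mergelyan's theorem \citep[Theorem 20.5]{r87}, for any $\eta>0$ some polynomial $G$ is uniformly within $\eta$ of $g$ there. By symmetrizing, take $G$ odd with real coefficients.

Then $\|G-g\|_\cH\le\eta$. Using the Schwarz lemma for $t\le1$, we also have $|G(t)-g(t)|\le\eta\min(1,t)$ on $[0,A]$. Put
\[
e_1=\sup_{0<t\le A}|G(t)-t|,\qquad e_2=\sup_{0<t\le A}|G(t)/t-1| .
\]
Extending $g$ increased neither supremum in $J_\alpha(g)$. Hence, for small $\eta$,
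\begin{equation}\label{eq:G}
s^2\{(1-\alpha)e_1^2+\alpha e_2^2\}<b,\qquad s^2\|G\|_\cH^2<v_\alpha(b)+\varepsilon .
\end{equation}

\noindent\textbf{Step 3} (upper bound).
Given $Y_1$, the argument of $\widehat G$ in Algorithm~\ref{alg} is $X'/s$ plus standard Gaussian noise. So $\Delta=sG[X'/s]-X'$. Since $\sum_{i>r}\sigma_i^2(X')\le\xi^2$, on $\{T\le A\}$ we have
\[
\|\Delta\|_\F^2\le s^2r\omega^2e_1^2+\xi^2e_2^2 .
\]
On $\{T>A\}$ we have $\|\Delta\|_\F^2\le Cm\omega^2T^{2\deg G}$, which contributes $o(\omega^2)$ to the mean by \eqref{eq:tail}. Thus \eqref{eq:G} gives $\E\|\Delta\|_\F^2\le B$ eventually.

The conditional variance of $PY_2$ is $2s^2rn=o(mn)$. Also $\|X'\|_\F^2/\omega^2\le Cr(1+T^2)$, and $T$ has bounded moments. Lemma~\ref{lem:hermite} and \eqref{eq:cond} therefore bound the variance by $mn\{s^2\|G\|_\cH^2+o(1)\}$. The degree of $G$ is fixed, so the running time is polynomial. This step did not use $r\to\infty$.

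\medskip\noindent\textbf{Step 4} (the priors).
Suppose that, along a subsequence, $f$ has squared bias at most $B$ and worst-case variance $(w+o(1))mn$, with $w\le1$. We must show that $w\ge v_\alpha(b)$.

Let $\nu_1,\nu_2$ be finitely supported probability measures on $(0,1)$, and write
\begin{equation}\label{eq:nu}
\nu=(1-\alpha)\nu_1+\alpha t^{-2}\nu_2=\sum_a\pi_a\delta_{\theta_a},\qquad\pi_a>0 .
\end{equation}
Let $X=\sum_iX_i$ with $X_i=\omega\theta_{a(i)}u_iv_i^\top$, where $(u_i)$ and $(v_i)$ are independent uniform orthonormal frames. The value $\theta_a$ is used
\[
s_a=\lfloor r\nu_1(\theta_a)\rfloor+\lfloor\xi^2\nu_2(\theta_a)/(\theta_a\omega)^2\rfloor
\]
times. Then $X\in\mathcal M_r^\xi$ and $\sum_as_a=o(m)$. Because $r\to\infty$, we have $s_a\omega^2/B_*\to\pi_a$.

For $i$ of type $a$, put $\gamma_a=\omega^{-1}\E\ip{f(Y)}{u_iv_i^\top}$. The inequalities of Bessel and Jensen give $\omega^2\sum_as_a(\gamma_a-\theta_a)^2\le B$. Along a further subsequence, $\gamma_a\to\bar\gamma_a$, and
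\begin{equation}\label{eq:biasnu}
\sum_a\pi_a(\bar\gamma_a-\theta_a)^2\le b .
\end{equation}

\noindent\textbf{Step 5} (the control variate).
Let $\phi_\theta(t)=\sum_{j\ge0}(\theta t)^{2j+1}$, so that $\ip g{\phi_\theta}_\cH=g(\theta)$. Let $\phi_{\theta,D}$ be the sum over $j\le D$. We claim that
\begin{equation}\label{eq:claim}
\lim_{D\to\infty}\limsup\Big|\gamma_a-\frac1{mn}\E\ip{f(Y)}{\widehat\phi_{\theta_a,D}(Y)}\Big|=0 .
\end{equation}
Fix $i$ of type $a$, and abbreviate $\theta=\theta_a$, $\phi=\phi_{\theta,D}$ and $K(Y)=\theta\omega^{-2}\widehat\phi(Y)$. Condition on the other pairs $(u_j,v_j)$, and put $X_-=X-X_i$. Then $u_i$ and $v_i$ are independent and uniform on the unit spheres of subspaces of dimensions $m'\sim m$ and $n'\sim n$.

Write $\E_-$ for expectation under $Y=X_-+Z$, and set
\[
R(Y)=\E_{X_i}\Big[\{X_i-K(Y)\}\exp\big\{\ip{X_i}{Y-X_-}-\|X_i\|_\F^2/2\big\}\Big].
\]
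A change of measure gives $\E\ip f{X_i-K}=\E_-\ip fR$. Since $X_-\in\mathcal M_r^\xi$, \eqref{eq:basic} gives $\E_-\|f\|_\F^2\le(1+o(1))\omega^4$. After averaging over the conditioning, $\E\ip f{X_i-K}$ is $\theta\omega^2$ times the difference in \eqref{eq:claim}. It therefore suffices to show that $\E_-\|R\|_\F^2$ is small, uniformly in the conditioning.

Let $X_i'$ be a conditionally independent copy of $X_i$. Put $\bar X=X_-+X_i+X_i'$ and $U=\ip{X_i}{X_i'}$. Multiplying the two likelihood ratios gives
\[
\E_-\|R\|_\F^2=\E\Big[e^U\Big\{U-\theta\omega^{-2}\ip{X_i+X_i'}{\phi[\bar X]}+\E_Z\|K(\bar X+Z)\|_\F^2\Big\}\Big].
\]
Put $S_D=\sum_{j\le D}\theta^{4j+4}=\theta^2\phi(\theta)=\theta^2\|\phi\|_\cH^2$. We take limits term by term.
\begin{itemize}[leftmargin=*]
\item We have $\|\bar X\|\le2\omega$ and $\|\bar X\|_\F^2=o(m\omega^2)$. By Lemma~\ref{lem:hermite}, the last term tends to $S_D$ uniformly.
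\item The row and column spaces of $X_-$ are orthogonal to those of $X_i+X_i'$. The two singular values of $(X_i+X_i')/\omega$ tend to $\theta$ in probability. So $\theta\omega^{-2}\ip{X_i+X_i'}{\phi[\bar X]}$ is bounded and tends to $2S_D$ in probability.
\item The variable $U=\theta^2\sqrt{mn}\ip{u_i}{u_i'}\ip{v_i}{v_i'}$ converges in law to $\theta^2z_1z_2$, with $z_1,z_2$ independent standard normals. The even moments of $\sqrt{m'}\ip{u_i}{u_i'}$ and $\sqrt{n'}\ip{v_i}{v_i'}$ are at most the Gaussian ones, and $\E e^{tz_1z_2}=(1-t^2)^{-1/2}$. As $\theta<1$, the variables $(1+|U|)e^U$ are uniformly integrable.
\end{itemize}
It follows that
\[
\E_-\|R\|_\F^2\longrightarrow\E\big[e^{\theta^2z_1z_2}(\theta^2z_1z_2-S_D)\big]=\frac1{\sqrt{1-\theta^4}}\Big(\frac{\theta^4}{1-\theta^4}-S_D\Big).
\]
The right side vanishes as $D\to\infty$. This proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 6} (duality).
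For real numbers $c_a$, combine \eqref{eq:claim} with Cauchy--Schwarz, \eqref{eq:basic}, and Lemma~\ref{lem:hermite} applied to $G=\sum_ac_a\phi_{\theta_a,D}$. Here $\|G[X]\|_\F^2=O(B_*)=o(mn)$. Letting $D\to\infty$ gives
\[
\Big|\sum_ac_a\bar\gamma_a\Big|\le\sqrt w\,\Big\|\sum_ac_a\phi_{\theta_a}\Big\|_\cH .
\]
By the Riesz representation theorem, some $g$ with $\|g\|_\cH^2\le w$ has $g(\theta_a)=\bar\gamma_a$ for all $a$. By \eqref{eq:biasnu}, $\int\{g(t)-t\}^2\,d\nu\le b$.

The ball $\{\|g\|_\cH^2\le w\}$ is convex and weakly compact. The integral is convex and weakly continuous in $g$, and affine on the convex set of measures \eqref{eq:nu}. By the minimax theorem of \citet{fan53}, a single $g$ in the ball satisfies the inequality for all $\nu$. The supremum of the integral over $\nu$ is $J_\alpha(g)$. Hence $w\ge v_\alpha(b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
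Put $\sqrt b=2\theta^5/(1+\theta^4)$. Any $g$ with $|g(\theta)-\theta|\le\sqrt b$ satisfies
\[
\|g\|_\cH^2\ge\frac{(\theta-\sqrt b)^2}{\|\phi_\theta\|_\cH^2}=\frac{(1-\theta^4)^3}{(1+\theta^4)^2}.
\]
With $\nu=\delta_\theta$ and $\xi=0$, Steps 4--6 involve no rounding, so they produce such a $g$ for every $r=o(m)$. This proves the lower bound.

Equality holds for
\[
g(t)=\frac{(1-\theta^4)^2}{1+\theta^4}\cdot\frac t{1-\theta^2t^2}.
\]
The function $g(t)-t$ is convex on $[0,1]$ and vanishes at $0$. It has derivative zero and value $-\sqrt b$ at $\theta$. So $J_0(g)\le b$ exactly when $g(1)-1\le\sqrt b$, which simplifies to $(\theta+1)(\theta^3+\theta^2+\theta-1)\ge0$. Steps 2--3 give the upper bound. Finally, $b=\theta_0^8<0.0077$ at $\theta_0$, while $1-b\sim6(1-\theta)$ and $v_0(b)\sim16(1-\theta)^3$ as $\theta\uparrow1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
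Split with equal weights and take $f=PY_2$, where $P$ is computed from $Y_1$ as in Lemma~\ref{lem:gapfree} with $k=1$. The upper bound follows from \eqref{eq:cond}. The class contains a linear space of dimension $rn$, so Lemma~\ref{lem:ball} gives the lower bound.
\end{proof}

\section{Proofs in Section~\ref{sec:tensor}}

We use the I-MMSE identity \citep{gsv05} in the following form. If $X$ has a finite second moment and $k(s)$ is the Kullback--Leibler divergence of the law of $\sqrt sX+Z$ from that of $Z$, then
\begin{equation}\label{eq:immse}
k'(s)=\tfrac12\,\E\big\|\E[X\mid\sqrt sX+Z]\big\|_\F^2,\quad\text{and this is nondecreasing in }s .
\end{equation}

Let $x,x'$ be independent uniform unit rank-one tensors and put $Q=\ip x{x'}$. The variable $Q$ is symmetric, and
\begin{equation}\label{eq:Q}
\E Q^2=1/N,\qquad\E|Q|^k\le C_kN^{-k/2},\qquad\PP(|Q|>t)\le2d\exp(-pt^{2/d}/2).
\end{equation}
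Let $P_\lambda$ be the law of $\lambda x+Z$. Put $L_x(Y)=\exp(\lambda\ip xY-\lambda^2/2)$ and $L=\E_xL_x=dP_\lambda/dP_0$. The function $\log L$ is convex, $\lambda$-Lipschitz, and invariant under rotations of each mode.

\begin{lemma}\label{lem:linear}
Let $\lambda^2=\beta p$ and $\lambda'^2=\beta'p$, with $0<\beta<\beta'$ fixed. Assume $\KL(P_{\lambda'}\|P_0)=o(p)$. If $\E\|h(Y)\|_\F^2\le M$ under both $P_0$ and $P_\lambda$, then
\[
\E\ip{h(\lambda x+Z)}{\lambda x}\le(1+o(1))\lambda^2\sqrt{M/N},
\]
where $o(1)$ does not depend on $h$ or $M$.
\end{lemma}

By \eqref{eq:beta} and \eqref{eq:immse}, the assumption holds for $\beta'<\beta_d$. For $\beta'<1$ it also follows directly, because comparing even moments gives $\E e^{\lambda'^2Q}\le\E e^{\beta'z_1z_2}<\infty$.

\begin{proof}
Call a quantity negligible if it is smaller than every fixed power of $1/p$.

\medskip\noindent\textbf{Step 1} (conditioning).
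Since $d\ge3$, we can fix $\delta>0$ with $\beta t\le t^{2/d}/4$ for $0\le t\le\delta$. Put $t_p=p^{-5/4}$. By \eqref{eq:Q},
\begin{equation}\label{eq:middle}
\E\big[e^{\lambda^2Q}\one\{|Q|>t_p,\ Q\le\delta\}\big]\ \text{is negligible}.
\end{equation}
Define $c_0>0$ by $2c_0p=\lambda(\lambda'-\lambda)\delta$, and let
\[
A_x=\{Y:\ \log L(Y+(\lambda'-\lambda)x)\le c_0p\}.
\]
We have $L(Y+(\lambda'-\lambda)x)=\E_{x'}[L_{x'}(Y)e^{\lambda(\lambda'-\lambda)Q}]$. Therefore
\begin{equation}\label{eq:large}
\E_{x'}[L_{x'}(Y)\one\{Q>\delta\}]\le e^{-c_0p}\quad\text{on }A_x .
\end{equation}
Also $\E\log L(\lambda'x+Z)=\KL(P_{\lambda'}\|P_0)-\KL(P_{\lambda'}\|P_\lambda)\le o(p)$. By Gaussian concentration,
\begin{equation}\label{eq:good}
\PP\{\log L(\lambda'x+Z)>c_0p/2\}\le e^{-cp}.
\end{equation}
In particular, $\lambda x+Z\in A_x$ except with negligible probability.

Let $\Psi(x,x',Y)$ satisfy $|\Psi|\le C(p+\|Y\|_\F^2)$. By \eqref{eq:middle}, \eqref{eq:large} and a change of measure,
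\begin{equation}\label{eq:two}
\E_0\E_{x,x'}\big[L_xL_{x'}\one_{A_x\cap A_{x'}}\Psi\big]=\E\big[e^{\lambda^2Q}\one\{|Q|\le t_p\}\one_{A_x\cap A_{x'}}\Psi\big]+\text{negligible},
\end{equation}
where $Y=Z$ on the left and $Y=\lambda x+\lambda x'+Z$ on the right.

\medskip\noindent\textbf{Step 2} (removing the indicator).
Let $\widetilde L=\E_x[L_x\one_{A_x}]\le L$. Then $\E_0\widetilde L\to1$. Taking $\Psi=1$ in \eqref{eq:two} and using $\lambda^2t_p\to0$ gives $\E_0\widetilde L^2\le1+o(1)$. Hence the total variation distance between $P_\lambda$ and $P_0$ tends to zero.

We may therefore replace $Z$ by $\lambda x'+Z$ in \eqref{eq:good} at a cost of $o(1)$. So the median of $\log L(\lambda'x+\lambda x'+Z)$ is eventually at most $c_0p/2$. This variable is $\lambda$-Lipschitz in $Z$ and $Cp$-Lipschitz in the unit factors of $x'$. By Gaussian and spherical concentration, it exceeds $c_0p$ with probability at most $Ce^{-cp}$. By symmetry and Cauchy--Schwarz, we may delete $\one_{A_x\cap A_{x'}}$ from the right side of \eqref{eq:two}.

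\medskip\noindent\textbf{Step 3} (the control variate).
Put $K(Y)=\lambda^2Y/N$ and $R=\E_x[(\lambda x-K)L_x\one_{A_x}]$. For $Y=\lambda x+\lambda x'+Z$, uniformly on $|Q|\le t_p$,
\[
\E_Z\ip{\lambda x-K}{\lambda x'-K}=\lambda^2Q-(1+o(1))\lambda^4/N .
\]
By symmetry of $Q$ and \eqref{eq:Q}, $\E[\lambda^2Qe^{\lambda^2Q}\one\{|Q|\le t_p\}]=(1+o(1))\lambda^4/N$. So \eqref{eq:two} gives $\E_0\|R\|_\F^2=o(\lambda^4/N)$. Finally, with $Y=\lambda x+Z$ under $\E$,
\[
\E\ip h{\lambda x}=\E\ip hK+\E_0\ip hR+\E\big[\ip h{\lambda x-K}\one_{A_x^c}\big].
\]
Apply Cauchy--Schwarz to each term, using $\E\|K\|_\F^2=(1+o(1))\lambda^4/N$ and \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
For (i), pass to a subsequence along which one of $\xi^2$, $pr$ and $\sqrt{pr^{d+1}}$ is the largest. Lemma~\ref{lem:ball} covers the first case. In the other two, let $f$ have squared bias at most $B$ and variance at most $V$.

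\medskip\noindent\textbf{Step 1} (the term $pr$).
Take $\lambda^2=\beta p$ as in Lemma~\ref{lem:linear}, and let $X=\lambda\sum_{i\le r}x_i$ with independent copies $x_i$ of $x$. Then $X\in\mathcal T_r^0$ and $\cE=\beta pr$. Condition on $X_-=X-\lambda x_i$. Apply the lemma to $h(Y)=f(Y+X_-)-X_-$ with $M=V+(\lambda+\sqrt B)^2$. Summing over $i$ and using \eqref{eq:basic},
\[
\cE-\sqrt{B\cE}\le(1+o(1))\,\cE\sqrt{M/N}.
\]
If $B\le\cE$, then $M=V+o(N)$. Hence, for every $B$,
\begin{equation}\label{eq:parabola}
V/N\ge\big(1-\sqrt{B/(\beta pr)}\big)_+^2-o(1).
\end{equation}

\noindent\textbf{Step 2} (the term $\sqrt{pr^{d+1}}$).
Here $r^{d-1}\ge p$. Choose $\cE\ge1$ with $B=o(\cE)$ and $\cE=o(\sqrt{pr^{d+1}})$, and put $\tau=\cE/r^d$. Then $\tau\to0$, $\tau^2r^{d-1}=o(p)$ and $\cE=o(N)$.

Let $\Pi=P_1\otimes\dots\otimes P_d$, with independent uniform rank-$r$ projections $P_k$. Given $\Pi$, draw $X\sim\mathcal N(0,\tau\Pi)$. Fix $s>0$ and put $\rho=r^d/N$. Let $P^{(s)}$ be the law of $\sqrt sX+Z$, and let $\bar P=\mathcal N(0,(1+s\tau\rho)I)$. These laws give $\|Y\|_\F^2$ the same mean, so
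\begin{equation}\label{eq:pyth}
k(s)=\KL(P^{(s)}\|\bar P)+\KL(\bar P\|P_0)=\KL(P^{(s)}\|\bar P)+(1+o(1))\frac{s^2\cE^2}{4N}.
\end{equation}
We show that the first term is $o(\cE^2/N)$.

Put $A=\tau'(\Pi-\rho I)$ with $\tau'=s\tau/(1+s\tau\rho)$, and let $A'$ be defined from an independent copy $\Pi'$. Bounding the divergence by the logarithm of the second moment of the likelihood ratio, and computing the Gaussian integral,
\[
\KL(P^{(s)}\|\bar P)\le\log\E\det(I-AA')^{-1/2}.
\]
Let $t_k=\tr(P_kP_k')\le r$, with mean $\bar t=r^2/p$, and let $T=\prod_kt_k$. Then $\tr(AA')=\tau'^2(T-\bar t^d)$, $\|AA'\|\le\tau'^2$ and $\|AA'\|_\F^2\le C\tau^4(T+\bar t^d)$. Expand the logarithm. For fixed $\varepsilon\in(0,1)$ and large $p$,
\begin{align*}
-\tfrac12\log\det(I-AA')&\le C\tau^2(T-\bar t^d)_++C\tau^4\bar t^d\\
&\le C(\varepsilon+\tau^2)\tau^2\bar t^d+C\tau^2r^{d-1}\sum_k\{t_k-(1+\varepsilon)\bar t\}_+ ,
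\end{align*}
with $C$ independent of $\varepsilon$.

The variable $\sqrt{t_k}$ is a $1$-Lipschitz function of a Haar element of $SO(p)$. Concentration on that group \citep[Theorem 5.17]{m19} gives $\PP(t_k>y)\le e^{-c_\varepsilon py}$ for $y\ge(1+\varepsilon)\bar t$. The $t_k$ are independent and $\tau^2r^{d-1}=o(p)$. So the exponential of the last term has mean at most $(1+e^{-c_\varepsilon r^2})^d$. Since $\tau^2\bar t^d=\cE^2/N\ge p^{-d}$ and $r\ge p^{1/(d-1)}$, we get $\KL(P^{(s)}\|\bar P)=o(\cE^2/N)$.

Thus $k(s)\sim s^2\cE^2/(4N)$ for each $s$, by \eqref{eq:pyth}. Bound $k'(1)$ by $\{k(s)-k(1)\}/(s-1)$ and let $s\downarrow1$. Then \eqref{eq:immse} gives $\E\|\E[X\mid Y]\|_\F^2\le(1+o(1))\cE^2/N$. By \eqref{eq:basic},
\[
(1-o(1))\cE\le\E\ip{f(Y)}{\E[X\mid Y]}\le(1+o(1))\,\cE\sqrt{\{V+o(N)\}/N}.
\]
This proves (i).

\medskip\noindent\textbf{Step 3} (part (ii)).
The class contains linear spaces of dimensions $pr$ and $r^d$, so Lemma~\ref{lem:ball} gives the lower bound.

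For the upper bound, split with equal weights and write $Y_1=X+\sqrt2Z_1$. Let $\widehat\Pi=\bigotimes_k\widehat P_k$ maximize $\|\Pi Y_1\|_\F$ over products of rank-$r$ projections, and take $f=\widehat\Pi Y_2$. Its conditional variance is $2r^d$. By \eqref{eq:cond}, it suffices to show that $e=\|\widehat\Pi^\perp X\|_\F$ satisfies $\E e^2\le CB_*^{(d)}$.

Choose a product $\Pi_*$ of rank-$r$ projections with $\|\Pi_*^\perp X\|_\F\le\xi$, and put $X_0=\Pi_*X$. Expanding $\|\widehat\Pi Y_1\|_\F^2\ge\|\Pi_*Y_1\|_\F^2$ gives
\[
e^2\le\xi^2+2\sqrt2\,\ip{\widehat\Pi(X-X_0)-\widehat\Pi^\perp X_0}{Z_1}+4\sup_\Pi\big|\|\Pi Z_1\|_\F^2-r^d\big| .
\]
Telescope $\widehat\Pi^\perp X_0=\sum_kT_k\times_1\widehat P_1\cdots\times_{k-1}\widehat P_{k-1}$, where $T_k=X_0\times_k\widehat P_k^\perp$. We have $\|T_k\|_\F\le\|\widehat\Pi^\perp X_0\|_\F\le e+\xi$. Moreover, $T_k$ lies in the fixed space $\{X_0\times_kA:A\in\R^{p\times p}\}$, whose dimension is at most $pr$. Apply Lemma~\ref{lem:net} to these spaces and to the span of $X-X_0$. This gives
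\[
e^2\le\xi^2+C\Gamma(e+\xi)+4\Gamma',\qquad \E\Gamma^2\le Cpr,\qquad\E\Gamma'\le C\big(pr+\sqrt{pr^{d+1}}\big).
\]
Solve the quadratic inequality and take expectations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:negligible}]
The stated conditions say exactly that $B_*=o(rn)$ and $B_*^{(d)}=o(pr+r^d)$, respectively. Sufficiency follows from Proposition~\ref{prop:above} and Theorem~\ref{thm:tensor}(ii). If a condition fails, then along a subsequence the required squared bias is negligible relative to the critical level. Corollary~\ref{cor:closed} with monotonicity of $\cV$, or Theorem~\ref{thm:tensor}(i), then forces a variance of order $N$, which is too large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rankone}]
The lower bounds follow from \eqref{eq:parabola} with $\beta\uparrow\beta_d$, and from Lemma~\ref{lem:ball}. For the upper bounds it suffices to construct, for each $\varepsilon>0$, an estimator $f$ with squared bias at most $(\beta_d+\varepsilon)p$ and variance $O(p)$. Indeed, $aY+(1-a)f$ then has squared bias at most $(1-a)^2(\beta_d+\varepsilon)p$ and variance $a^2N+o(N)$.

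Split $Y$ into $Y_0$, of weight $1-\delta$, and $Y_1,\dots,Y_{d+1}$, of equal weights. Rescale so that $Y_0=\lambda x+Z$ and the other parts have a constant noise level $s$. Here $\lambda\ge0$ and the unit rank-one tensor $x$ are arbitrary. Fix $\beta>\beta_d$ and put $\lambda_0^2=\beta p$. We obtain bias at most $\lambda_0+O(1)$, which suffices when $\delta$ and $\beta-\beta_d$ are small.

\medskip\noindent\textbf{Step 1} (a correlated direction).
Draw $\widehat x=\bigotimes_k\widehat u_k$ from the posterior given $Y_0$, computed as if the signal strength were $\lambda_0$. Let $L=dP_{\lambda_0}/dP_0$ and $\Phi(\lambda)=\E\log L(\lambda x+Z)$. The function $\Phi$ is convex and $\Phi(0)\le0$. By \eqref{eq:beta} and \eqref{eq:immse}, $\Phi(\lambda_0)\ge4\eta\lambda_0^2$ for some fixed $\eta>0$ and all large $p$.

For $\lambda\ge\lambda_0$, convexity gives $\Phi(\lambda)\ge4\eta\lambda\lambda_0$. So $L(Y_0)\ge e^{3\eta\lambda\lambda_0}$ except with probability $e^{-\eta^2\lambda^2/2}$. The part of $L(Y_0)$ coming from $\{x':\ip x{x'}\le\eta\}$ has mean at most $e^{\eta\lambda\lambda_0}$. Hence
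\begin{equation}\label{eq:weak}
\PP(\ip x{\widehat x}\le\eta)\le2e^{-c\lambda\lambda_0}\qquad(\lambda\ge\lambda_0).
\end{equation}

\noindent\textbf{Step 2} (debiasing).
For $k\le d$, let $y_k\in\R^p$ be the contraction of $Y_k$ with $\widehat u_j$ in all modes $j\ne k$. Put $\mu=\lambda\ip x{\widehat x}$ and $\widehat\mu=\ip{Y_{d+1}}{\widehat x}=\mu+sz$, with $z$ standard normal. Let $\tau=\eta\lambda_0/2$, and define
\[
f=\frac{y_1\otimes\dots\otimes y_d}{\widehat\mu^{\,d-1}}\,\one\{|\widehat\mu|\ge\tau\}.
\]
Given $(\widehat x,\widehat\mu)$, its mean is $\chi\lambda x$, where $\chi=(\mu/\widehat\mu)^{d-1}\one\{|\widehat\mu|\ge\tau\}$.

Put $\mu_+=\max(\tau,|\mu|)$. For large $p$, on $\{|\widehat\mu|\ge\tau\}$ we have $\mu_+/|\widehat\mu|\le1+|z|$. Therefore, given $\widehat x$,
\[
\E\big(\chi-\one\{|\widehat\mu|\ge\tau\}\big)^2\le\frac C{\mu_+^2},\qquad
\E\|f-\chi\lambda x\|_\F^2\le Cp\Big(\frac{\lambda^2+p}{\mu_+^2}\Big)^{d-1}.
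\]
If $\lambda\le\lambda_0$, these bounds give bias at most $\lambda_0+O(1)$ and mean squared error $O(p)$.

Now let $\lambda>\lambda_0$. On $\{\ip x{\widehat x}>\eta\}$ we have $\mu\ge\eta\lambda\ge2\tau$. There $\E(\chi-1)^2\le C/\lambda^2$, and the second bound is $O(p)$. By \eqref{eq:weak}, the complementary event adds at most $C\lambda^{2d}e^{-c\lambda\lambda_0}=o(1)$ to the mean squared error. So the bias is $O(1)$ and the mean squared error is $O(p)$, uniformly in $\lambda>\lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
For (i), split with equal weights. Apply Lemma~\ref{lem:gapfree}, with $k=1$, to each $p\times p^{d-1}$ unfolding of $Y_1$ to get $P_1,\dots,P_d$. Take $f=(\bigotimes_jP_j)Y_2$. Then $\|\Delta\|_\F^2\le\sum_j\|X\times_jP_j^\perp\|_\F^2$, and \eqref{eq:cond} gives the claim.

For (ii), suppose that an efficient estimator $f$ has the stated squared bias $B$ and, along a subsequence, variance $V\le(1-2\eta)N$ with $\eta>0$. Lemma~\ref{lem:ball} forces $\xi^2=O(B)$, hence $B=O(rp^{d/2-\varepsilon})$. Fix a rational $\gamma$ with $0<\gamma<\min(\varepsilon,1)/4$, and put
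\[
\Lambda=p^{d/4-\gamma},\qquad\rho=p^{-\gamma},\qquad\lambda=\rho\Lambda .
\]
Then $\lambda\to\infty$ and $B=o(r\lambda^2)$. We construct a test between $Z$ and $\Lambda x+Z$.

\medskip\noindent\textbf{Step 1} (reduction to rank one).
Draw $X_-=\lambda\sum_{i=2}^rx_i$ and a product $O$ of independent Haar orthogonal matrices. Put $h(Y)=O^{-1}\{f(OY+X_-)-X_-\}$, and let $\bar h(Y)$ be its average over all internal randomness. For $0\le t\le\lambda$ and every unit rank-one $x$,
\[
\E\|h(tx+Z)\|_\F^2\le M:=V+(\lambda+\sqrt B)^2\le(1-\eta)N .
\]
The function $\psi(t)=\E\ip{\bar h(tx+Z)}x$ does not depend on $x$. By exchangeability of the $r$ components and \eqref{eq:basic},
\begin{equation}\label{eq:psi}
\psi(\lambda)\ge\lambda-\sqrt{B/r}=(1-o(1))\lambda .
\end{equation}

\noindent\textbf{Step 2} (low degrees do not account for \eqref{eq:psi}).
Expanding the likelihood ratio in Hermite polynomials gives $\psi(t)=\sum_k\psi_kt^k$, where
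\[
\psi_k=\frac1{k!}\E\ip{\bar h(Z)}{\E_x[x\,\mathrm{He}_k(\ip xZ)]},\qquad|\psi_k|^2\le\frac{M\,\E Q^{k+1}}{k!}.
\]
In particular $\psi_0=0$. By \eqref{eq:Q} and $\lambda=o(N^{1/4})$, for every fixed $D$,
\begin{equation}\label{eq:lowdeg}
\sum_{k\le D}\psi_k\lambda^k\le\lambda\{\sqrt{1-\eta}+o(1)\}.
\end{equation}

\noindent\textbf{Step 3} (the statistic).
Fix $D$ with $\rho^{D+1}\sqrt N\to0$. Then let $\delta$ be a negative power of $p$ with $\delta=o(\rho)$ and $\delta\Lambda^{D+1}\sqrt N\to0$. Put $\rho_0=\rho$, and $\rho_j=j\delta$ for $1\le j\le D+1$. Lagrange interpolation gives weights with
\[
w_0=1,\qquad|w_j|\le C(\rho/\delta)^D,\qquad\sum_{j\ge0}w_j\rho_j^k=0\quad(0\le k\le D).
\]
With $W$ an independent standard Gaussian tensor, define
\[
S(Y)=\sum_{j\ge0}w_j\,\E_W\,\bar h\Big(\rho_jY+\sqrt{1-\rho_j^2}\,W\Big).
\]
The $j$th average is the Ornstein--Uhlenbeck operator, which multiplies the chaos of order $k$ by $\rho_j^k$. Note that
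\begin{equation}\label{eq:high}
\sqrt M\sum_j|w_j|\rho_j^{D+1}\le C\rho^{D+1}\sqrt N\to0 .
\end{equation}
If $Y=Z$, the chaos components of order at most $D$ cancel. So $\E\|S(Z)\|_\F^2\to0$ by \eqref{eq:high}.

Now let $Y=\Lambda x+Z$ and condition on $x$. Then $\ip{S(Y)}x$ is the weighted sum of the same operators applied to the functions $z\mapsto\ip{\bar h(\rho_j\Lambda x+z)}x$. Each has $L^2$ norm at most $\sqrt M$. By \eqref{eq:high}, $\ip{S(Y)}x$ is within $o(1)$ in $L^2$ of a polynomial $q(Z)$ of degree at most $D$ with the same mean. That mean is
\[
\sum_jw_j\psi(\rho_j\Lambda)=\psi(\lambda)-\sum_{k\le D}\psi_k\lambda^k+O(\delta\Lambda^{D+1}\sqrt N)\ge c\lambda,
\]
by \eqref{eq:psi} and \eqref{eq:lowdeg}. The inequality of \citet{cw01} states that $\PP\{|q|\le t(\E q^2)^{1/2}\}\le CDt^{1/D}$. Since $\lambda\to\infty$, we get $\|S(Y)\|_\F\ge2$ with probability tending to one.

\medskip\noindent\textbf{Step 4} (computation).
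Estimate each average in $S$ by independent calls to $h$. Under either hypothesis each call has second moment at most $M$, and the weights are polynomially bounded. So polynomially many calls give mean squared error $o(1)$. Reject when the estimate has norm greater than $1$. Both error probabilities vanish along the subsequence, which contradicts Conjecture~\ref{conj}.
\end{proof}

\section{Auxiliary results}

The arguments in this section are standard. The first is an integrated Cram\'er--Rao bound; compare \citet{low95} and \citet{ds23}.

\begin{lemma}\label{lem:ball}
If $\Theta$ contains the centered ball of radius $\xi>0$ in a linear space of dimension $D$, then $\cV(B;\Theta)\ge D(1-\sqrt B/\xi)_+^2$. If it contains the whole space, then $\cV(B;\Theta)\ge D$ for all finite $B$.
\end{lemma}

\begin{proof}
We may assume that $f$ has finite variance on $\Theta$. Let $\mu(X)$ be the projection of $\E_Xf$ onto the space, viewed as a smooth map of that space. Its Jacobian consists of covariances between coordinates of $f$ and $Z$. Bessel's inequality gives $\Var_X(f)\ge\|\nabla\mu\|_\F^2\ge(\operatorname{div}\mu)^2/D$. By the divergence theorem, the average of $\operatorname{div}\mu$ over the ball is $D/\xi^2$ times the average of $\ip{\mu(X)}X$ over its boundary. This is at least $D(1-\sqrt B/\xi)$. For the second claim let $\xi\to\infty$.
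\end{proof}

\begin{lemma}\label{lem:gapfree}
Let $X\in\mathcal M_r^\xi$ with $m\le n$, and let $k\ge1$ be an integer. Let $P$ project onto the leading $\min\{(k+1)r,m\}$ left singular vectors of $Y=X+\sigma Z$. Then
\[
\|P^\perp X\|^2\le\frac{3\xi^2}{kr}+8\sigma^2\zeta,\qquad\|P^\perp X\|_\F^2\le(1+3/k)\xi^2+8\sigma^2r\zeta,
\]
where $\PP(\zeta>Ct\sqrt{mn})\le Ce^{-tm}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $O\in\R^{n\times m}$ have orthonormal columns whose span contains the rows of $X$. Put $\zeta=\|ZZ^\top-nI\|+\|ZO\|^2$. The tail bound follows from the standard singular value bounds for Gaussian matrices \citep[Chapter 4]{v18}. For a unit vector $u$,
\[
|2\sigma u^\top XZ^\top u|\le\tfrac12\|X^\top u\|^2+2\sigma^2\|ZO\|^2 .
\]
Hence
\[
\tfrac12XX^\top-2\sigma^2\zeta I\preceq YY^\top-\sigma^2nI\preceq\tfrac32XX^\top+2\sigma^2\zeta I .
\]
Apply the left inequality to unit vectors in the range of $P^\perp$, and the right one to the eigenvalue of index $(k+1)r+1$. This gives $\|P^\perp X\|^2\le3\sigma_{(k+1)r+1}^2(X)+8\sigma^2\zeta$. The first claim follows from $\sum_{i>r}\sigma_i^2(X)\le\xi^2$. The second follows from $\|P^\perp X\|_\F^2\le r\|P^\perp X\|^2+\xi^2$.
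\end{proof}

\begin{lemma}\label{lem:net}
Let $\mathcal A$ be the set of $p\times p$ matrices of rank at most $r$ and operator norm at most $1$. Let $\mathcal S$ be a fixed linear space of tensors of dimension at most $pr$, and let $0\le k\le d$. With suprema over $A_j\in\mathcal A$ and over $T$ in the unit ball of $\mathcal S$,
\begin{align*}
\E\sup\ip{T\times_1A_1\cdots\times_kA_k}Z^2&\le Cpr,\\
\E\sup\Big|\ip Z{(A_1\otimes\dots\otimes A_d)Z}-\prod_j\tr A_j\Big|&\le C\big(pr+\sqrt{pr^{d+1}}\big).
\end{align*}
\end{lemma}

\begin{proof}
Every $A\in\mathcal A$ equals $UV^\top$ for $p\times r$ matrices of norm at most $1$. By a volume argument, $\mathcal A$ has an $\epsilon$-net in operator norm of size $(C/\epsilon)^{2pr}$. The difference between a point and its approximant has rank at most $2r$, so it is a sum of two elements of $\epsilon\mathcal A$. The unit ball of $\mathcal S$ has an $\epsilon$-net of size $(3/\epsilon)^{pr}$.

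Both forms are multilinear. For $\epsilon=1/(4d+4)$, their absolute suprema are therefore at most twice their maxima over the product of the nets, which has $e^{Cpr}$ points. The first form is Gaussian with variance at most one. The second is a centered quadratic form whose matrix has operator norm at most $1$ and squared Frobenius norm at most $r^d$. Gaussian tails, the Hanson--Wright inequality \citep[Theorem 6.2.1]{v18} and a union bound finish the proof.
\end{proof}

\end{document}
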